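# Tight Limits of Greedy Rounding and Random Stretching for Coflow Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukunaga (APPROX 2022) studied a time-indexed LP relaxation for coflow scheduling. His analysis uses two greedy procedures and a random stretching step. We determine the worst case of each.

First, greedy scheduling in the order of LP completion times has approximation factor exactly 5 with release times, even on forests with parallel edges.

Second, suppose that the demands have time windows that admit a fractional schedule. The Aharoni–Haxell theorem then gives an integer schedule with two slots per round, and the greedy algorithm in deadline order finds one when all release times are zero. With arbitrary windows, we show that this algorithm needs exactly six slots per round. The sharp threshold for its speed is $3+2\sqrt2$.

Third, the factor 2 claimed for random stretching does not hold for this LP. The worst-case factor is $\Theta(\log T)$ for time horizon $T$, and it is 4 for the best single stretch. Averaging the stretches recovers the factor 2, so the integrality gap bound of 4 remains true.

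**Keywords and phrases** coflow scheduling, greedy algorithm, earliest deadline first, lower bound

## 1 Introduction

A coflow is a group of data transfers that is finished only when its last transfer is finished [7]. In the bipartite matching model, each unit transfer is an edge of a bipartite multigraph, and one matching is processed per round. Coflows have weights and release times, and the weighted sum of their completion times is to be minimized. Approximation within a factor smaller than 2 is NP-hard [13].

Ahmadi et al. [2] and Shafiee and Ghaderi [14] gave 5-approximation algorithms. Fukunaga [9] obtained the same factor by solving a time-indexed LP and scheduling the coflows greedily in the order of their LP completion times.

He also bounded the integrality gap of this LP by 4, in two steps. Random stretching gives every coflow a time window. The Aharoni–Haxell theorem [1] then gives an integer schedule within these windows once every round is doubled. When all release times are zero, he showed that a greedy algorithm in deadline order finds such a schedule. He asked for an algorithm that handles general release times.

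Better factors have since been obtained by iterated rounding. With release times, Rohwedder and Schnaars [12] achieved 4.36 and Cherniavskii et al. [5] achieved 3.17. These results do not tell us whether the simpler procedures of [9] are inherently weaker or were only analyzed loosely.

### 1.1 Our contribution

We answer this question for each of the three procedures.

- **Greedy rounding in LP order has approximation factor exactly 5** with release times (Theorem 6). The lower bound compares the algorithm with the optimal schedule, not only with the LP value. It holds on forests with parallel edges, for every optimal LP solution and every way of breaking ties.
- **The greedy algorithm in deadline order needs speed exactly $3+2\sqrt2\approx5.83$** (Theorem 10). That is, it meets all deadlines on every instance that has a fractional schedule of load at most $1/\lambda$ if and only if $\lambda\ge3+2\sqrt2$. For arbitrary fractionally feasible windows, it therefore needs six slots per round, although two suffice for a schedule to exist (Corollary 11).
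- **Random stretching loses a factor $\Theta(\log T)$ on this LP**, and the best single stretch loses a factor 4 (Theorem 13). Our instances use release times, and the loss occurs for every optimal LP solution. This refutes Lemma 3 of [9]. We prove a replacement that restores the integrality gap bound of 4 (Lemma 14).

The first two lower bounds come from one family of trees. In these trees, the two ends of a waiting demand take turns blocking it with demands that have themselves been kept waiting.

Our lower bounds concern these procedures. We do not improve the lower bound of 2 on the integrality gap itself.

### 1.2 Organization

Section 2 gives definitions and related studies. Section 3 constructs the trees. Sections 4 and 5 apply them to the two greedy algorithms. Section 6 treats random stretching, and Section 7 concludes.

## 2 Preliminary facts and related studies

### 2.1 Coflow scheduling and the time-indexed LP

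Let $[n]=\{1,\dots,n\}$. An instance is a bipartite multigraph whose edge set $F$ is partitioned into coflows $F_i$. Each coflow has a weight $w_i$ and an integer release time $r_i\ge0$. We call the edges *demands*, and we call a set of parallel demands a *bundle*. We write $\delta(v)$ for the set of demands at node $v$, and $\Delta$ for the maximum degree.

Round $t$ is the time interval $[t-1,t)$. A schedule places each demand of $F_i$ in a round $t>r_i$ so that every round holds a matching. The completion time $C_i$ is the last round used by $F_i$, and the cost is $\sum_i w_iC_i$.

Let $T=2\Delta+\max_i r_i$. The LP of [9] has variables $c_i$ and $x_{t,e}\ge0$ for $t\in[T]$ and $e\in F$. It minimizes $\sum_i w_ic_i$ subject to

$$
\begin{aligned}
\textstyle\sum_t t\,x_{t,e}&\le c_i &&(e\in F_i),\\
\textstyle\sum_{e\in\delta(v)}x_{t,e}&\le1 &&(t\in[T],\ v\text{ a node}),\\
\textstyle\sum_t x_{t,e}&=1 &&(e\in F),\\
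x_{t,e}&=0 &&(e\in F_i,\ t\le r_i).
\end{aligned}
$$

We call $\sum_t t\,x_{t,e}$ the *mean* of $e$. The following observation lets us control the optimal solutions.

▶ **Lemma 1.** *If $F_i$ contains a bundle of $q$ demands, then every feasible solution has $c_i\ge r_i+(q+1)/2$. If equality holds, the bundle uses the full capacity of its end nodes in rounds $r_i+1,\dots,r_i+q$.*

**Proof.** Let $X_t$ be the sum of $x_{t,e}$ over the bundle. Then $X_t\le1$, $\sum_tX_t=q$, and $X_t=0$ for $t\le r_i$. Hence
$$qc_i\ge\sum_t tX_t\ge(r_i+1)+\dots+(r_i+q).$$
The second inequality is tight only if $X_t=1$ in these $q$ rounds. ◀

If every demand of the bundle is spread evenly over these $q$ rounds, then each has mean exactly $r_i+(q+1)/2$.

### 2.2 Time windows and greedy algorithms

In a *window instance*, each coflow also has an integer deadline $d_i$. Its *window* is the set of rounds $\{r_i+1,\dots,d_i\}$. For $\lambda\ge1$, the instance is *$\lambda$-feasible* if the demands can be split fractionally over their windows so that every node has load at most $1/\lambda$ in every round.

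A schedule *with $s$ slots per round* processes $s$ consecutive matchings in each round. Lemma 4 of [9] shows that every 1-feasible instance has a schedule with two slots per round that respects all windows. These schedules are the perfect matchings of the hypergraph $H'$ in that paper. One can now be found in polynomial time, by applying [5, Theorem 4] with one block per round and then Kőnig's edge coloring theorem.

We study the following algorithm.

> **Algorithm 1** Greedy scheduling.
>
> Go through the coflows in a given order, and through the demands of each coflow in any order. Place each demand in the first round after its release time in which both of its end nodes are free.

*LP-greedy* orders the coflows by non-decreasing $c_i$, where $(x,c)$ is an optimal LP solution. It is a 5-approximation algorithm [9, Theorem 8], and the proof of this does not use random stretching.

*Deadline-greedy* orders the coflows by non-decreasing $d_i$. With several slots per round, it takes the first free slot after the release time. This is the direct extension of the algorithm in [9, Section 6] to release times. It is also the earliest-deadline-first rule, which builds a maximal matching in each slot by scanning the pending demands in deadline order.

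### 2.3 Related studies

Without release times, Algorithm 1 is first-fit edge coloring. Bar-Noy, Motwani, and Naor [4] used forests to force every online edge coloring algorithm to use $2\Delta-1$ colors. Our trees follow the standard recursive pattern of first-fit lower bounds. The new ingredient is the choice of release times.

For emulating an output-queued switch, Prabhakar and McKeown [11] showed that a most-urgent-first rule works at speed 4 when the output queues are FIFO. Chuang et al. [8] achieved speed 2 with other stable matchings. In that setting each input receives at most one packet per round, and the deadlines come from the emulated switch. Our windows are arbitrary.

The constant $3+2\sqrt2$ also arises from a quadratic with negative discriminant in the lower bound for preemptive online matching [3]. The last step of Lemma 8 is an argument of that kind.

The random stretching in [9] comes from [6, 10], where it is applied to LPs that track the progress of each coflow as a whole. Our counterexample does not affect those papers. It also does not affect the approximation guarantees of [5, 12], which take their deadlines from [10].

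## 3 Trees that delay the greedy algorithm

A *plan* consists of integers $1\le\tau_1<\dots<\tau_P$ and $\rho_1,\dots,\rho_P$ with $0\le\rho_p<\tau_p$. We call $\tau_1,\dots,\tau_P$ the *main times*. For $t\in[\tau_P]$ and $p\in[P]$, define

$$
r(t)=\begin{cases}\rho_p&\text{if }t=\tau_p,\\ t-1&\text{if $t$ is not a main time,}\end{cases}
\qquad
W_p=\{t:\rho_p<t<\tau_p,\ t\text{ is not a main time}\}.
$$

A plan determines a rooted tree in which every edge $e$ has a *time* $\sigma(e)$.

- The root has one child edge for each of the times $\tau_P,\tau_{P-2},\tau_{P-4},\dots$
- The lower end of an edge of time $\tau_p$ has one child edge for each time in $\{\tau_{p-1},\tau_{p-3},\dots\}\cup W_p$.
- The lower end of any other edge is a leaf.

Times decrease along every downward path, so the tree is finite. Child edges of the same node are called *siblings*.

▶ **Lemma 2.** *Adjacent edges have different times. If $e$ is an edge and $r(\sigma(e))<t<\sigma(e)$, then some edge adjacent to $e$ has time $t$.*

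**Proof.** Siblings have different times, and these are smaller than the time of their parent edge. The second claim is vacuous unless $\sigma(e)=\tau_p$ for some $p$. In that case, $e$ has siblings of times $\tau_{p-2},\tau_{p-4},\dots$, and its child edges supply $\tau_{p-1},\tau_{p-3},\dots$ and $W_p$. ◀

For a positive integer $m$, we define an instance $I_m$. Replace each tree edge by a bundle of $m$ demands. Let coflow $F_t$ consist of the bundles of time $t$, and give it release time $m\,r(t)$. We call the rounds $m(t-1)+1,\dots,mt$ *block $t$*.

▶ **Lemma 3.** *If Algorithm 1 handles the coflows of $I_m$ in the order $F_1,F_2,\dots$, then it places the bundle of every edge $e$ exactly in block $\sigma(e)$.*

**Proof.** Assume that the claim holds for all times smaller than $t$. The bundles of $F_t$ are node-disjoint, so they do not affect each other. Consider one of them. By Lemma 2, each of the blocks $r(t)+1,\dots,t-1$ is fully occupied at one of its end nodes. Block $t$ is still free at both end nodes. Hence its $m$ demands fill block $t$. ◀

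To show that much better schedules exist, we use a second labeling of the tree.

▶ **Lemma 4.** *Suppose that each tree edge has a positive integer $b(e)$, and that siblings have different values. Then there are labels $\ell(e)\in\{b(e),b(e)+1\}$ such that adjacent edges have different labels.*

**Proof.** Put $\ell(e)=b(e)$ for the edges at the root, and proceed downward. For a child edge $e$ of an edge $f$, put $\ell(e)=b(e)$ if $b(e)<\ell(f)$, and $\ell(e)=b(e)+1$ otherwise. This map is injective on siblings and avoids $\ell(f)$. ◀

## 4 Greedy rounding in LP order

Fix $n\ge1$, and let $N=2n+2$ and $m=5n+1$. We use the plan

$$P=4n+1,\qquad \tau_p=n+p,\qquad \rho_p=\lceil p/4\rceil-1 .$$

Thus $\tau_P=m$ and $W_p=\{\lceil p/4\rceil,\dots,n\}$. Moreover, $r(t)\le n$ for all $t$, and $r(m)=n$.

Start from $I_m$. For each $t\in[m]$, add to $F_t$ a *padding* bundle of
$$q_t=m(N-2r(t))+t$$
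demands on a new pair of nodes. Give $F_m$ weight 1, and give every other coflow a weight $\eta>0$ to be chosen later.

▶ **Lemma 5.** *Every optimal LP solution has $c_t=(mN+t+1)/2$ for all $t\in[m]$.*

**Proof.** Lemma 1, applied to the padding, gives
$$c_t\ge m\,r(t)+(q_t+1)/2=(mN+t+1)/2.$$
All weights are positive, so it suffices to find one feasible solution that attains all these bounds.

Put $b(e)=\lceil p/2\rceil$ if $\sigma(e)=\tau_p$, and $b(e)=2t+1$ if $\sigma(e)=t\le n$. Siblings with main times have indices of the same parity, so their values differ. Below an edge of time $\tau_p$, the child edges with main times have values at most $p/2$. The other child edges have values at least $2\lceil p/4\rceil+1>p/2$. Hence Lemma 4 applies, and it gives labels $\ell(e)\in[N]$.

Let $a(e)=\lceil\ell(e)/2\rceil\le N/2$. Spread every demand in the bundle of $e$ evenly over the $2m$ rounds of blocks $a(e)$ and $N+1-a(e)$. We check the constraints.

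- *Release times.* If $\sigma(e)=\tau_p$, then $a(e)\ge\lceil p/4\rceil>\rho_p$. If $\sigma(e)=t\le n$, then $a(e)>t>r(t)$.
- *Capacities.* A bundle has load $1/2$ in each round that it uses. Each block is used by only two labels, and the labels at a node are distinct.
- *Means.* Each of these demands has mean $(mN+1)/2$, which is below every claimed value $c_t$.

Finally, spread each padding bundle evenly over the first $q_t$ rounds after its release. All rounds used lie in $[T]$, since $mN\le q_1\le\Delta$ and $q_t\le\Delta$. ◀

Lemmas 3 and 5 give the following theorem.

▶ **Theorem 6.** *For every $n\ge1$, there is an instance with release times, on a forest with parallel edges, on which every run of LP-greedy costs at least $(5n+1)/(n+4)$ times the optimum. Hence the approximation factor of LP-greedy is exactly 5.*

**Proof.** By Lemma 5, LP-greedy uses the order $F_1,\dots,F_m$. The padding does not interact with the tree. By Lemma 3, $F_m$ is not completed before the end of block $m$, so the cost is at least $m(5n+1)$.

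Another schedule processes $F_m$ as soon as it is released, and all other coflows afterwards. Coflow $F_m$ is released at time $mn$ and consists of two disjoint bundles, of sizes $m$ and $q_m=3m$. It is therefore completed at time $m(n+3)$. For sufficiently small $\eta$, this schedule costs at most $m(n+4)$.

The matching upper bound is [9, Theorem 8]. ◀

▶ **Remark.** The lower bound also holds if the order comes from the relaxation with ordering variables used in [14]. That relaxation has variables $o_{ij}\ge0$ with $o_{ij}+o_{ji}=1$. For all $i$ and $v$, it requires
$$c_i\ge r_i+\deg_{F_i}(v),\qquad c_i\ge\deg_{F_i}(v)+\sum_{j\ne i}o_{ji}\deg_{F_j}(v).$$
Change the padding to $q_t=m(n+2-r(t))+t$, which leaves $q_m=3m$. The first constraint forces $c_t\ge m(n+2)+t$. These values are feasible with all $o_{ij}=1/2$, because a tree node meets at most $N$ bundles and every $q_t$ is at most $m(n+3)$. The order is again $F_1,\dots,F_m$.

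## 5 Greedy scheduling in deadline order

Both bounds in this section are governed by the quadratic
$$g_\lambda(\alpha)=2\alpha^2-(\lambda+1)\alpha+\lambda .$$
Its minimum is attained at $\alpha=(\lambda+1)/4$ and equals $-(\lambda^2-6\lambda+1)/8$. For $\lambda\ge1$, this minimum is positive if and only if $\lambda<3+2\sqrt2$.

### 5.1 Upper bound

▶ **Lemma 7.** *If $\lambda\ge3+2\sqrt2$, then deadline-greedy meets all deadlines on every $\lambda$-feasible instance.*

**Proof.** Let $\alpha=(\lambda+1)/4$. Then $1<\alpha<\lambda$ and $g_\lambda(\alpha)\le0$.

Suppose that a demand with deadline $d$ is placed after round $d$. Delete all coflows with deadline greater than $d$. They come later in the order, so the placement of the others does not change.

For a node $v$ and $z\in\{0,\dots,d\}$, let $R_v(z)$ be the number of demands at $v$ that are placed after round $d-z$. Choose the largest $z$ such that
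$$\lambda R_v(z)>\alpha z \tag{1}$$
holds for some node $v$. Such a value exists, because (1) holds for $z=0$ at an end node of the late demand.

Among the demands counted by $R_v(z)$, let $e=vw$ have the smallest release time. Write this release time as $d-y$, so that $y\le d$. The windows of all these demands lie within the $y$ rounds $d-y+1,\dots,d$. Therefore $\lambda$-feasibility and (1) give
$$y\ge\lambda R_v(z)>\alpha z\ge z. \tag{2}$$

The algorithm did not place $e$ in any of the rounds $d-y+1,\dots,d-z$. Each of these rounds therefore holds a demand at $v$ or at $w$, and
$$y-z\le R_v(y)-R_v(z)+R_w(y).$$
Since $y>z$, the choice of $z$ implies $\lambda R_v(y)\le\alpha y$ and $\lambda R_w(y)\le\alpha y$. With (1), we obtain $\lambda(y-z)<2\alpha y-\alpha z$. Rearranging and using (2) gives
$$(\lambda-2\alpha)y<(\lambda-\alpha)z<(\lambda-\alpha)y/\alpha .$$
This says that $g_\lambda(\alpha)>0$, a contradiction. ◀

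The proof does not use bipartiteness.

### 5.2 Lower bound

Fix $1\le\lambda<3+2\sqrt2$. We build a plan backwards from the deadline. Position $z=0$ will stand for the first late block, and larger positions for earlier blocks. For $j\ge0$, let
$$y_j=\lceil\lambda(j/2+2)\rceil .$$
For $z\ge1$, let $j(z)$ be the smallest $j$ with $y_j\ge z$.

The following procedure classifies positions as *main positions* $z_0<z_1<\cdots$ or *fillers*. Start with $z_0=0$ and $J=0$. For $z=1,2,\dots$, do the following.

1. If $z>y_J$, stop.
2. Otherwise $j(z)\le J$. Let $f$ be the number of fillers strictly between $z_{j(z)}$ and $z$.
3. If $\lambda(f+3)\le z$, make $z$ a filler. Otherwise, increase $J$ by one and set $z_J=z$.

Step 1 ensures that $z_j\le y_j$ for every main position.

▶ **Lemma 8.** *The procedure stops.*

**Proof.** Suppose that it does not. Then there are infinitely many main positions. Let $\alpha=\liminf_{k\to\infty}z_k/k$. Since $k\le z_k\le y_k$, this number is finite and at least 1.

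For $k\ge1$, put $j=j(z_k)$, so that $j<k$. Exactly $z_k-z_j-(k-j)$ fillers lie between $z_j$ and $z_k$. Since $z_k$ was not made a filler,
$$z_k-z_j-k+j>z_k/\lambda-3. \tag{3}$$

The definition of $j(z_k)$ gives $j=2z_k/\lambda+O(1)$. In particular, $j\to\infty$ as $k\to\infty$, and so $z_j\ge(\alpha-o(1))j$. Dividing (3) by $z_k$ yields
$$\frac{k}{z_k}\le1+\frac1\lambda-\frac{2\alpha}{\lambda}+o(1).$$
The limit superior of the left-hand side is $1/\alpha$. Multiplying by $\lambda\alpha$, we obtain $g_\lambda(\alpha)\le0$. This is impossible for $1\le\lambda<3+2\sqrt2$. ◀

Let $J$ now denote its final value, and put $D=y_J$. Identify position $z\in\{0,\dots,D\}$ with time $D+1-z$. We use the plan with $P=J+1$ and
$$\tau_{P-j}=D+1-z_j,\qquad \rho_{P-j}=D-y_j\qquad(0\le j\le J).$$
It is a valid plan because $z_j\le y_j\le D$.

In its tree, the edges at the root have positions $z_0,z_2,\dots$. The child edges of an edge at position $z_j$ have the positions $z_{j+1},z_{j+3},\dots$ and the fillers in $(z_j,y_j]$.

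▶ **Lemma 9.** *The edges of this tree have positive integer labels $\ell(e)$, different on adjacent edges, such that $\lambda\ell(e)\le D-r(\sigma(e))$.*

**Proof.** By Lemma 4, it suffices to find positive integers $b(e)$, different on siblings, with $\lambda(b(e)+1)\le D-r(\sigma(e))$.

For an edge at position $z_j$, put $b(e)=\lfloor j/2\rfloor+1$. Then $D-r(\sigma(e))=y_j\ge\lambda(b(e)+1)$. Siblings at main positions have indices of the same parity, so they get different values.

Now let $e$ be a child of an edge at position $z_j$, and suppose that the position $z$ of $e$ is the $i$-th smallest filler in $(z_j,y_j]$. Put $b(e)=i$. Since $z\le y_j$, we have $j(z)\le j$. Hence $f\ge i-1$ held when $z$ was made a filler, and
$$\lambda(i+2)\le z=D-r(\sigma(e)).$$
This gives the required inequality. It also gives
$$i\le y_j/\lambda-2<j/2+1\le\lfloor(j+1)/2\rfloor+1,$$
so $b(e)$ is smaller than the value of every sibling at a main position. ◀

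▶ **Theorem 10.** *Let $\lambda\ge1$. Deadline-greedy meets all deadlines on every $\lambda$-feasible window instance if and only if $\lambda\ge3+2\sqrt2$. Below this threshold, it fails on a forest with parallel edges in which all coflows have different deadlines.*

**Proof.** Sufficiency is Lemma 7. For $\lambda<3+2\sqrt2$, take the instance $I_m$ of the above plan with $m=D+2$, and give $F_t$ the deadline $mD+t$.

Process the bundle of each edge $e$ at total rate $1/\lambda$, shared equally by its demands, during the time interval
$$\big[\,m(D-\lambda\ell(e)),\ m(D-\lambda\ell(e)+\lambda)\,\big). \tag{4}$$
This interval has length $\lambda m$, so the bundle is completed. By Lemma 9, the interval starts no earlier than the release time, and it ends by time $mD$. Adjacent bundles use disjoint intervals. The amounts processed in each round therefore show that the instance is $\lambda$-feasible.

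Deadline-greedy uses the order $F_1,F_2,\dots$. By Lemma 3, it completes $F_{D+1}$ at time $m(D+1)=mD+D+2$. The deadline of this coflow is $mD+D+1$. ◀

▶ **Corollary 11.** *Deadline-greedy with $s$ slots per round meets all deadlines on every 1-feasible window instance if and only if $s\ge6$. For $s\le5$, it fails even on an instance that has an integer schedule within the windows with one slot per round.*

**Proof.** If we regard slots as rounds, a 1-feasible instance becomes $s$-feasible. Lemma 7 thus settles the case $s\ge6$.

For $s\le5$, take the instance of Theorem 10 with $\lambda=5$. Keep its release times and deadlines, and enlarge every bundle to $sm$ demands. The interval (4) consists of $5m$ whole rounds, so the bundle fits into it with one slot per round.

With $s$ slots per round, deadline-greedy behaves as Algorithm 1 does on $I_{sm}$. By Lemma 3, it completes $F_{D+1}$ in slot $sm(D+1)$. This slot belongs to round $m(D+1)$, which is too late. ◀

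▶ **Remark.** Corollary 11 ranges over all 1-feasible windows, as the doubling argument of [9] does. We do not claim that six slots are needed for the windows produced by a particular stretching rule.

## 6 Random stretching

### 6.1 The loss of a single stretch

Let $(x,c)$ be an LP solution. Let $v_e(t)=\sum_{t'\le t}x_{t',e}$ for integers $t$, and interpolate linearly between integers. For $\theta\in(0,1]$, define
$$C_i(\theta)=\min\{t: v_e(t)\ge\theta\text{ for all }e\in F_i\},\qquad \bar C_i(\theta)=\lceil C_i(\theta)/\theta\rceil .$$
Stretching time by the factor $1/\theta$ shows that the deadlines $\bar C_i(\theta)$ are 1-feasible.

Lemma 3 of [9] states that $\mathbb E[\bar C_i(\theta)]\le2c_i$ when $\theta$ has density $2\theta$, and refers to [6, 10] for the proof. That proof needs a bound on $\int_0^1C_i(\theta)\,d\theta$. The present LP bounds the corresponding integral for each demand separately. It does not bound the integral of the maximum over a coflow, and the next instance exploits this difference.

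Fix $k\ge2$. Coflow $F_0$ has release time 0 and weight 1. For each $a\in\{0,\dots,k-1\}$, let $L_a=\lceil k^3/(k-a)\rceil$ and take a new pair of nodes. Join the pair by

- a bundle of $k$ demands of $F_0$, and
- a coflow $G_a$ of $L_a-a$ demands, with release time $a$ and weight $\eta>0$.

On one further pair of nodes, add to $F_0$ a padding bundle of $2(k+1)^2-1$ demands.

▶ **Lemma 12.** *Every optimal LP solution has $c_0=(k+1)^2$, and satisfies $C_0(\theta)\ge k^3/(k-a)$ whenever $a\in\{0,\dots,k-1\}$ and $\theta>a/k$.*

**Proof.** Lemma 1 gives $c_0\ge(k+1)^2$, and it gives a lower bound for each $G_a$. We show that all these bounds can be attained together.

Spread the padding and each $G_a$ evenly over the first rounds after their release. On pair $a$, spread the $k$ demands of $F_0$ evenly over the rounds $1,\dots,a$ and $L_a+1,\dots,L_a+k-a$. Their mean is at most
$$k+(k-a)L_a/k\le k+k^2+1\le(k+1)^2 .$$

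All weights are positive, so every optimal solution attains all the bounds. By Lemma 1, $G_a$ then fills the rounds $a+1,\dots,L_a$. Hence the $k$ demands of $F_0$ on pair $a$ receive at most $a$ units of processing by time $L_a$. One of them has $v_e(L_a)\le a/k$, and so $C_0(\theta)\ge L_a$ for $\theta>a/k$. ◀

▶ **Theorem 13.** *Consider the ratio of $\sum_iw_i\bar C_i(\theta)$ to the optimal LP value, on instances with release times.*

1. *If $\theta$ has density $2\theta$, the worst-case expected ratio is $\Theta(\log T)$.*
2. *If $\theta$ is chosen optimally for each instance, the supremum of the ratio is 4.*

*Both lower bounds hold for every choice of optimal LP solution.*

**Proof.** For the lower bounds we use the above instance. It has $T=\Theta(k^3)$, and its LP value tends to $c_0$ as $\eta\to0$. Let $h_k=\sum_{j=1}^k1/j$. Lemma 12 gives
$$\mathbb E[\bar C_0(\theta)]\ge2\int_0^1C_0(\theta)\,d\theta\ge2k^2h_k=2h_k\Big(\frac{k}{k+1}\Big)^2c_0 .$$
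This is $\Omega(c_0\log T)$, and it exceeds $2c_0$ already for $k=3$.

For any fixed $\theta$, choose $a$ with $a/k<\theta\le(a+1)/k$. Then
$$\bar C_0(\theta)\ge\frac{k^4}{(k-a)(a+1)}\ge\frac{4k^4}{(k+1)^2}=4\Big(\frac{k}{k+1}\Big)^4c_0 .$$

For the upper bounds, consider any instance. For $e\in F_i$, the function $v_e$ is the distribution function of a random variable in $[0,T]$ with expectation at most $c_i-1/2$. Markov's inequality gives
$$C_i(\theta)\le\min\{T,\ (c_i-1/2)/(1-\theta)\}.$$
Hence $\bar C_i(1/2)\le4c_i$. Integrating the same bound gives $\mathbb E[\bar C_i(\theta)]\le3+2c_i\ln T$, and $c_i\ge1$. ◀

Thus a single stretch followed by doubling certifies only an integrality gap of 8 for this LP.

### 6.2 Averaging the stretches

The bound of 4 can be recovered by averaging the stretched schedules instead of sampling one of them. The next lemma is a discrete form of this average, with the density $2\theta$ of [6, 10].

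▶ **Lemma 14.** *For every feasible LP solution $(x,c)$, the deadlines $d_i=\lceil2c_i\rceil-1$ are 1-feasible.*

**Proof.** Put $x_{t,e}=0$ for $t>T$. For each round $u\ge1$, define
$$\bar x_{u,e}=\sum_{t=1}^{u}\frac{2t}{u(u+1)}\,x_{t,e}.$$
The coefficients sum to 1, so every node has load at most 1 in round $u$. For $e\in F_i$, we have $\bar x_{u,e}=0$ whenever $u\le r_i$. Exchanging the order of summation gives
$$\sum_{u=1}^{d_i}\bar x_{u,e}=\sum_{t\le d_i}2\Big(1-\frac{t}{d_i+1}\Big)x_{t,e}\ge2\Big(1-\frac{c_i}{d_i+1}\Big)\ge1 .$$
The first inequality holds because the omitted terms, with $t>d_i$, are not positive. For each $e\in F_i$, discard the values after round $d_i$ and scale the others down so that they sum to 1. ◀

By Lemma 4 of [9], these windows admit a schedule with two slots per round. Regarding its slots as rounds, we obtain a schedule that completes every $F_i$ by time $2d_i<4c_i$. The integrality gap bound in [9, Theorem 5] is therefore correct as stated.

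## 7 Conclusion

Release times make both greedy procedures of [9] strictly worse, even on forests with parallel edges. The approximation guarantee of LP-greedy rises from 4 to exactly 5. The speed that deadline-greedy needs on arbitrary fractionally feasible windows rises from 2 to exactly $3+2\sqrt2$. Neither loss can be removed by a finer analysis. The loss in random stretching, in contrast, disappears when sampling is replaced by averaging.

Two questions remain. The first is which priority rule on windows needs the least speed. Our trees rely on long windows being preferred to short windows with almost the same deadline, so a rule that also weighs the window length may do better. The second is whether some online algorithm can match the offline guarantee of two slots per round.
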